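# The Possible Limit Distributions in Gradual Change Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many time series are stable for a while and then begin to drift. One wants to estimate the time at which the drift begins and the level of the stable phase. We determine all distributions that can occur as limits of such estimators. The feature under study is a single moment of a locally stationary, geometrically mixing process. Estimators may be randomized, and convergence is required for each fixed process. Call a distribution $q$-thick if, for every $\eta>0$, it gives mass at least $\exp\{-C_\eta(1+|x|^q)\}$ to every interval $[x-\eta,x+\eta]$. If the integrated change has known order $\kappa$, the limit distributions for the change point at the rate $T^{-1/(2\kappa-1)}$ are exactly the $(2\kappa-1)$-thick ones. If the change may be arbitrarily flat and the long-run variance is constant during the stable phase, the limit distributions for the standardized level are exactly the convolutions of $N(0,1)$ with a $2$-thick distribution. The accuracy of an oracle who knows the change point can therefore be approached but not reached. The same arguments classify the limit distributions at the cube-root rate for a differentiable trend, and they prove a conjecture of Nguyen and Matias on the proportion of true null hypotheses.

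## 1 Introduction

A time series often passes from a stable regime into a phase of slow drift. Global temperature is the standard example. Its mean is roughly constant in the early part of the record and starts to rise at an unknown date. Volatility forecasting gives a second example, with time running backwards. The forecaster looks for the most recent period of constant volatility and estimates the present level from that period. In the first example the object of interest is the gradual change point $u_0$. In the second it is the level $\theta$ of the stable phase.

Vogt and Dette (2015) treat this situation nonparametrically for locally stationary processes. If their measure of time-variation grows like $(u-u_0)^\kappa$, their estimator of $u_0$ converges at a rate slightly slower than $T^{-1/(2\kappa)}$. They also point out that $\theta$ could be estimated by a plain average if $u_0$ were known. Two questions remain. What can the error distribution of an estimator of $u_0$ look like? And can $\theta$ be estimated as precisely as if $u_0$ were known?

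In regular parametric models, such questions are settled by the convolution theorem [see Hájek (1970) and van der Vaart (1998, Chapter 8)]. The possible limits are the convolutions of the efficient normal law with an arbitrary distribution. The aim of this paper is an equally complete answer for gradual changes. The answer rests on one notion. A distribution is *$q$-thick* if its mass near $x$ decays no faster than $\exp(-C|x|^q)$, at every fixed resolution. Under the moment, mixing and variance conditions of Section 5, and allowing randomized estimators, we obtain the following classification.

| Parameter | Condition on the trend | Rate | Possible limit distributions |
|---|---|---|---|
| change point $u_0$ | change of known order $\kappa$ | $T^{-1/(2\kappa-1)}$ | the $(2\kappa-1)$-thick laws |
| stable level $\theta$ | arbitrarily flat change | $T^{-1/2}$ | $N(0,1)*G$ with $G$ $2$-thick |
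| trend at an interior point | differentiable at that point | $T^{-1/3}$ | the $3$-thick laws |

Each listed law is the limit of one standardized estimator under every process in the class. No other law is possible, even with independent Gaussian errors of known variance.

The classification has some unexpected consequences. The change point has no best limit distribution. Its limit can put any mass below one at zero, but not mass one. For the level, every law $N(0,1+\varepsilon)$ occurs, but the oracle law $N(0,1)$ does not. Moreover, an estimator that matches the oracle for all changes of finite order fails to be $\sqrt T$-consistent for some fixed trend.

Earlier work on gradual changes gives rates and particular limit distributions. Hušková (1999) treats parametric shapes. Raimondo (1998) and Goldenshluger, Tsybakov and Zeevi (2006) derive minimax rates, and Bengs and Holzmann (2019) obtain normal limits under additional smoothness. The closest result is due to Mallik, Banerjee and Sen (2013), who find the limit distribution of a $p$-value based estimator at the rate $T^{-1/(2\kappa-1)}$. More recent estimators are those of Nie and Nicolae (2021), Bastian and Dette (2025) and Hušková, Neumeyer and Selk (2026). For the level, Mercurio and Spokoiny (2004) and Spokoiny (2009) select an interval of homogeneity and prove risk bounds, which do not decide whether the oracle can be matched exactly.

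There is also general work on what limit distributions can achieve. Pfanzagl (1999) shows that centred normal limits cannot be attained uniformly at optimal rates slower than $T^{-1/2}$. This is one reason for studying convergence under each fixed process. Brown, Low and Zhao (1997) and Banerjee, Durot and Sen (2019) show that this mode of convergence permits superefficiency. Ritov and Bickel (1990) give information bounds that are unattainable because no $\sqrt T$-consistent estimator exists. Leeb and Pötscher (2008) show that sparse estimators with the oracle property have unbounded maximal risk. To our knowledge, the full set of limit distributions has not previously been determined in a non-regular nonparametric problem.

Our lower bounds combine a category argument, of the kind used by Putter and van Zwet (1996), with an entropy bound on tails in the manner of Bahadur (1960). Related impossibility results for fixed parameters are given by Bull and Nickl (2013) for confidence sets and by Boeken et al. (2026) for tests. The main new tool is a converse construction, which produces any prescribed thick law exactly.

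Section 2 introduces the model and Section 3 defines thick distributions. The estimators are constructed in Section 4 and the main results are stated in Section 5. Section 6 gives two consequences for independent observations. All proofs are in the Appendix.

## 2 Model Setting

We observe $X_{1,T},\dots,X_{T,T}$. Near each rescaled time $u\in[0,1]$, the array is approximated by a strictly stationary process $\{X_t(u)\}$. Fix a measurable real function $f$ and put
$$m(u)=\mathbb E f(X_0(u)),\qquad \sigma^2(u)=\sum_{l\in\mathbb Z}\operatorname{Cov}\big(f(X_0(u)),f(X_l(u))\big).$$
The stable level, the gradual change point and the integrated change are
$$\theta=m(0),\qquad u_0=\sup\{u: m=\theta\text{ on }[0,u]\},\qquad M(u)=\int_0^u(m(w)-\theta)\,dw .$$
We say that the change has *order* $\kappa$ if
$$M(u_0+h)/h^\kappa\to c\ne0\qquad\text{as }h\searrow0. \tag{2.1}$$
For $u_0>0$, this implies the smoothness condition (5.1) of Vogt and Dette (2015) with the same $\kappa$. The function $m$ will be Lipschitz, so $\kappa\ge2$. A kink has order $2$.

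**Example 1.** Let $f(x)=x$ and
$$X_{t,T}=\mu(t/T)+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }N(0,1), \tag{2.2}$$
with $\mu$ Lipschitz. Then $m=\mu$ and $\sigma^2=1$. The lower bounds for all three problems in the table are proved in this model.

**Example 2.** Let $X_{t,T}=\varsigma(t/T)\varepsilon_t$ with standardized i.i.d. errors, and let $f(x)=x^2$. If time is counted backwards from the present, $\theta$ is the present squared volatility.

Throughout, an estimator may use auxiliary random variables that are independent of the data.

**Definition 2.1.** Let a parameter $\psi$ and scales $s_T>0$ be attached to each process in some class. A distribution $L$ is *attainable* if there is an estimator $\hat\psi_T$ with $(\hat\psi_T-\psi)/s_T\xrightarrow{d}L$ under every process in the class.

## 3 Thick Distributions

**Definition 3.1.** Let $q>0$. A probability distribution $G$ on $\mathbb R$ is *$q$-thick* if for every $\eta>0$ there is a constant $C_\eta$ such that
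$$G([x-\eta,x+\eta])\ge\exp\{-C_\eta(1+|x|^q)\}\qquad\text{for all }x\in\mathbb R .$$

The property is preserved by shifts, by changes of scale and by increasing $q$. Non-degenerate normal laws are $2$-thick, and so is $(1-\alpha)\delta_0+\alpha N(0,1)$ for $0<\alpha\le1$. A thick law can be discrete, but it must have full support. Point masses and laws on a half-line are therefore not thick.

Thickness arises for the following reason. Moving the parameter by $z$ units of the optimal rate costs an amount of information of order $|z|^q$. Under the original process, the data imitate the moved process with probability at least $\exp\{-C(1+|z|^q)\}$. The estimator then makes an error of about $z$. Two things must be added to this heuristic: it has to work without any assumption of uniform convergence, and it has to be the only obstruction.

## 4 Constructing the Estimators

We first build a sequence of estimators $Y_1,Y_2,\dots$. Their limit distributions become more concentrated as $j$ grows, but they need ever larger samples before their bias is negligible. We then combine them into one estimator. We suppress the index $T$, and we define all statistics arbitrarily when a denominator or a scale estimate vanishes.

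### 4.1 Pilot estimators

Let $\ell=1/\log T$ and
$$\bar X(v)=\frac1v\int_0^v f(X_{\lceil wT\rceil,T})\,dw,\qquad \hat M(u)=u\{\bar X(u)-\bar X(\ell)\}.$$
We extend $\hat M$ by constants outside $[0,1]$. The *oracle estimator* of $\theta$ is $\bar X(u_0)$. Put
$$\tilde u=\inf\{u\ge 0:|\hat M(u)|\ge T^{-1/3}\}\wedge1,\qquad \hat c=\hat M(\tilde u+\ell)/\ell^\kappa .$$

To estimate $\sigma^2$, let $n=\lfloor T^{1/4}\rfloor$ and let $S_i$ be the sum of the $f(X_{t,T})$ over the $i$-th block of $n$ observations. Cut $[0,1]$ into $n$ equal intervals. Define $\hat\sigma^2(u)$ as the average of $(S_{i+1}-S_i)^2/(2n)$ over the pairs of adjacent blocks in the interval containing $u$.

### 4.2 Sequences of estimators

For the level, we use
$$Y_j=\bar X\Big(\frac{j}{j+1}\,\tilde u\Big). \tag{4.1}$$
For the change point, let $A=6\cdot2^\kappa$ and
$$\hat B_j(v)=\sup_{|r|\le\ell}\Big\{\Big(Aj\Big|\frac{\hat M(v+r)-\hat M(v)}{\hat c}-r_+^\kappa\Big|\Big)^{1/\kappa}-|r|\Big\}.$$
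This is roughly the largest scale at which the data contradict a change starting at $v$. We set
$$Y_j=\inf_{|v-\tilde u|\le\ell^2}\big\{v+2\hat B_j(v)/j\big\}. \tag{4.2}$$

### 4.3 The combination rule

Let $G$ be thick, and let $\mathcal I_i$ be the partition of $\mathbb R$ into dyadic intervals of length $2^{-i}$. Draw independent variables $\xi\sim G$ and $\xi_{i,I}\sim G(\cdot\mid I)$ for all $i\ge1$ and $I\in\mathcal I_i$.

The rule takes a real sequence $y=(y_1,y_2,\dots)$ and moves through states $(i,x)$. The *value* of a state is $y_i+x$. The initial state is $(\lceil|\xi|\rceil\vee1,\ \xi)$. From the state $(i,x)$, the rule proceeds as follows.

- **(a)** If $|y_{i+1}-y_i|\le2^{-i}$, go to $(i+1,x)$.
- **(b)** Otherwise, let $k$ be the first index larger than $i$ with $|y_i+x-y_k|\le k$. Let $I\in\mathcal I_i$ be the interval containing $y_i+x-y_k$, and go to $(k,\xi_{i,I})$. If there is no such $k$, stop.

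Every state satisfies $|x|\le i+1$. The indices increase strictly, and a step from index $i$ changes the value by at most $2^{-i}$. Hence there is a final or limiting value $\Gamma(y)$. Adding a constant to all $y_j$ adds the same constant to $\Gamma(y)$.

The number $x$ is the error that the rule aims at. When two successive estimators disagree, the rule changes its aim and keeps its output almost fixed. Estimators with a large index therefore have little influence, however biased they are.

## 5 Asymptotic Properties

### 5.1 Assumptions

We impose the following conditions. The constants may depend on the process.

- **(C1)** $\mathbb E|f(X_{t,T})-f(X_t(u))|^k\le C(|t/T-u|+1/T)$ for $k=1,2$ and all $t,T,u$.
- **(C2)** The array is strongly mixing with $\alpha(k)\le Ca^k$ for some $a<1$.
- **(C3)** $\sup_{t,T}\mathbb E|f(X_{t,T})|^p<\infty$ for some $p>4$.

They follow from the conditions of Vogt and Dette (2015) for the family $\{f\}$, and they hold in Example 1. Condition (C1) implies that $m$ is Lipschitz.

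### 5.2 Two general results

The first result shows that a suitable sequence of estimators yields every thick law.

**Theorem 5.1.** *Consider a class of processes and statistics $\hat s_T>0$ and $Y_{1,T},Y_{2,T},\dots$. For each process, let $\Psi_T$ and $Z_T$ be real random variables, and put $E_{j,T}=(Y_{j,T}-\Psi_T)/\hat s_T$. Suppose that the finite-dimensional distributions of $(Z_T,E_{1,T},E_{2,T},\dots)$ converge to those of $(Z,E_1,E_2,\dots)$. Suppose further that $Z$ is independent of $(E_j)$, that the law of $(E_j)$ is the same for all processes, and that*
$$\mathbb P(|E_j|>x)\le C\exp\{-(x/\epsilon_j)^q\}\quad(x>0),\qquad\epsilon_j\to0. \tag{5.1}$$
*Then for every $q$-thick $G$ there is an estimator $\hat\psi_T$ such that, under every process in the class,*
$$\big(Z_T,\ (\hat\psi_T-\Psi_T)/\hat s_T\big)\xrightarrow{d}(Z,V),$$
*where $V\sim G$ is independent of $Z$.*

For the converse, let the laws $P_{T,\omega}$ of the data be indexed by a Polish space $\Omega$. A statement holds for *generic* $\omega$ if it fails only on a countable union of nowhere dense sets. By Baire's theorem, it then holds on a dense set.

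Let $V_T(\omega)$ be a real function of the data, the auxiliary variables and $\omega$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence. For a set $\mathcal Z\subset\mathbb R$, we use the following perturbation condition.

**(P)** For every $\omega$, every neighbourhood $U$ of $\omega$ and every $\varepsilon>0$, there is a constant $C$ with the following property. For each $z\in\mathcal Z$ there are points $\omega_T$, lying in $U$ for large $T$, such that
$$\limsup_T\mathrm{KL}(P_{T,\omega_T},P_{T,\omega})\le C(1+|z|^q),$$
$$\limsup_TP_{T,\omega_T}\big(|V_T(\omega)-V_T(\omega_T)-z|>\varepsilon\big)\le\varepsilon .$$

**Theorem 5.2.** *Let (P) hold. Suppose that for each $T$ the law of $V_T(\omega)$ under $P_{T,\omega}$ is weakly continuous in $\omega$, and that it converges to a law $G_\omega$ for generic $\omega$. If $\mathcal Z=\mathbb R\setminus\{0\}$, then $G_\omega$ is $q$-thick for generic $\omega$. If $\mathcal Z$ is merely unbounded, then $G_\omega$ has unbounded support for generic $\omega$.*

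### 5.3 Limit distributions for the change point

Fix $\kappa\ge2$ and put
$$q=2\kappa-1,\qquad h_T=\Big(\frac{\sigma^2(u_0)}{c^2\,T}\Big)^{1/q}.$$
Let $\Omega_1=(0,1)\times\{g\in C[0,1]:g>0\}$. A point $(v,g)\in\Omega_1$ represents model (2.2) with
$$\mu(u)=\int_0^u(w-v)_+^{\kappa-2}g(w)\,dw,$$
where $x_+^0=1(x>0)$. This trend is non-decreasing and has a change of order $\kappa$ at $u_0=v$.

**Theorem 5.3.** *Consider the processes that satisfy (C1)–(C3) and (2.1) for the given $\kappa$, with $0<u_0<1$ and $\sigma^2(u_0)>0$. A distribution is attainable for $u_0$ with the scale $h_T$ if and only if it is $(2\kappa-1)$-thick.*

*Moreover, if $(\hat u_T-u_0)/h_T$ has a limit distribution $L_\omega$ for each $\omega\in\Omega_1$, then $L_\omega$ is $(2\kappa-1)$-thick for generic $\omega$.*

The estimators use $\kappa$, but not $c$, $\theta$ or $\sigma^2$. Every non-degenerate normal law is attainable, and every attainable law can be shrunk by any factor. On the other hand, no estimator has error $o_p(h_T)$ throughout the class. An estimator with $\mathbb P(\hat u_T<u_0)\to0$ throughout the class cannot have a limit distribution at the scale $h_T$ for all processes, because thick laws charge the negative half-line.

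### 5.4 Limit distributions for the stable level

We now drop (2.1), so the change may be arbitrarily flat. Let
$$s_T=\sigma(u_0)/\sqrt{Tu_0},\qquad\Omega_2=\{(v,\mu)\in(0,1)\times C^\infty[0,1]:\ \mu\text{ has change point }v\}.$$
The points of $\Omega_2$ again represent model (2.2). If $\sigma^2$ is constant and positive on $[0,u_0]$, the oracle satisfies $(\bar X(u_0)-\theta)/s_T\xrightarrow{d}N(0,1)$.

**Theorem 5.4.** *Consider the processes that satisfy (C1)–(C3), with $0<u_0<1$ and with $\sigma^2$ constant and positive on $[0,u_0]$. A distribution is attainable for $\theta$ with the scale $s_T$ if and only if it equals $N(0,1)*G$ for a $2$-thick distribution $G$.*

*Moreover, if $(\hat\theta_T-\theta)/s_T$ has a limit distribution $L_\omega$ for each $\omega\in\Omega_2$, then $L_\omega$ has this form for generic $\omega$.*

In the classical convolution theorem the factor $G$ is arbitrary, and efficient estimators have $G=\delta_0$. Here that choice is excluded.

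**Corollary 5.5.** *Consider model (2.2) with $0<u_0<1$.*

*(i) Every law $N(0,1+\varepsilon)$ with $\varepsilon>0$ is attainable for $\theta$. No estimator has the limit $N(0,1)$ for all $\mu\in C^\infty[0,1]$.*

*(ii) Suppose that $\hat\theta_T-\bar X(u_0)=o_p(T^{-1/2})$ for every $\mu\in C^1[0,1]$ with a change of order $3$. Then there is a $\mu\in C^1[0,1]$ for which $\sqrt T(\hat\theta_T-\theta)$ is not tight.*

Part (ii) applies to $\bar X(\tilde u-\ell)$, for example. By Lemmas A.1 and A.2, this estimator matches the oracle whenever the change has finite order.

### 5.5 Limit distributions for the trend

Fix $u^*\in(0,1)$. Let $\Omega_3=\{\mu\in C^1[0,1]:\mu'>0\}$, again in model (2.2).

**Theorem 5.6.** *Consider the processes that satisfy (C1)–(C3), with $m$ differentiable at $u^*$ and $\sigma^2(u^*)>0$. A distribution is attainable for $m(u^*)$ with the scale $(\sigma^2(u^*)/T)^{1/3}$ if and only if it is $3$-thick.*

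*Moreover, if $T^{1/3}(\hat\psi_T-\mu(u^*))$ has a limit distribution for each $\mu\in\Omega_3$, then this limit is $3$-thick for generic $\mu$.*

On $\Omega_3$, isotonic regression has a scaled Chernoff distribution as its limit [Brunk (1970)]. The Chernoff density is $\exp\{-\frac23|x|^3+O(|x|)\}$ as $|x|\to\infty$ [Groeneboom (1989)]. By Theorem 5.6, the scale of this limit can be improved at will, but the tail exponent $3$ cannot be improved throughout $\Omega_3$.

## 6 Independent Observations

Theorems 5.1 and 5.2 are not tied to time series. The next result shows that a single limit theorem at a slow rate already yields a large class of others.

**Theorem 6.1.** *Let the data be i.i.d. from a member of an arbitrary model, and let $q>2$. Suppose that some distribution is attainable for a parameter $\psi$ with the scale $sT^{-1/q}$, where $s>0$ is a consistently estimable parameter. Then every distribution that is $r$-thick for some $r<q$ is attainable with the same scale. In particular, all non-degenerate normal laws are attainable.*

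The problem of the stable level also occurs in multiple testing. Let the $p$-values $X_1,\dots,X_T$ be i.i.d. with a continuous non-increasing density $g$ on $[0,1]$. Assume that $g=\theta>0$ on $[\lambda,1]$ and $g>\theta$ on $[0,\lambda)$, where $0<\lambda<1$. Here $\theta$ is the proportion of true null hypotheses.

Nguyen and Matias (2014) compute the efficiency bound for $\theta$. When $\lambda$ is known, it is attained by
$$\hat\theta(\lambda)=\frac{\#\{t:X_t>\lambda\}}{T(1-\lambda)} .$$
They conjecture that no estimator is efficient when $\lambda$ is unknown. Two efficient estimators differ by $o_p(T^{-1/2})$ [van der Vaart (1998, Lemma 25.23)], so the following result proves the conjecture.

**Corollary 6.2.** *No estimator satisfies $\hat\theta_T=\hat\theta(\lambda)+o_p(T^{-1/2})$ for all such pairs $(\lambda,g)$.*

All convergence statements in this paper hold for fixed processes and are not claimed to be uniform. The estimators serve to show which limits exist. We make no claim about their performance in small samples.

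## Appendix

The constant $C$ may change from line to line, and $W$ is a two-sided standard Brownian motion. Put $e_{t,T}=f(X_{t,T})-\mathbb Ef(X_{t,T})$ and
$$N_T(u)=\int_0^ue_{\lceil wT\rceil,T}\,dw,$$
extended by constants outside $[0,1]$.

### Auxiliary Results

**Lemma A.1.** *Let (C1)–(C3) hold.*

*(i) $\mathbb E\sup_{|r|\le h}|N_T(u+r)-N_T(u)|^4\le C(h/T)^2$ for all $u$ and all $h>0$.*

*(ii) If $0<u<1$, $h\to0$ and $Th\to\infty$, then $\sqrt{T/h}\,\{N_T(u+h\,\cdot)-N_T(u)\}$ converges weakly to $\sigma(u)W$ on compact intervals. If $\sigma^2$ is constant on $[0,u_0]$, then $\sqrt TN_T$ converges weakly to $\sigma(u_0)W$ on $[0,u_0]$.*

*(iii) The function $\sigma^2$ is continuous, and $\sup_u|\hat\sigma^2(u)-\sigma^2(u)|=o_p(1)$.*

**Proof.** Under (C2) and (C3), a sum of $n$ consecutive $e_{t,T}$ has fourth moment at most $Cn^2$ [Doukhan (1994, Section 1.4)]. Hence
$$\mathbb E|N_T(u)-N_T(u')|^4\le C(|u-u'|/T)^2 .$$
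Kolmogorov's chaining bound gives (i) and the tightness in (ii).

Let $c_l(u)$ be the $l$-th term of the series defining $\sigma^2(u)$. By Davydov's inequality, $\operatorname{Cov}(e_{t,T},e_{t+l,T})$ decays geometrically in $|l|$, uniformly in $t$ and $T$. By (C1), it differs from $c_l(u)$ by at most $C(|t/T-u|+(|l|+1)/T)^{1/2}$. Thus the $c_l$ are continuous and decay geometrically, uniformly in $u$, so $\sigma^2$ is continuous. By dominated convergence, if $n\to\infty$ and $n/T\to0$, then
$$\max_{0\le t\le T-n}\Big|\frac1n\operatorname{Var}\Big(\sum_{i=t+1}^{t+n}e_{i,T}\Big)-\sigma^2(t/T)\Big|\to0. \tag{A.1}$$

For the finite-dimensional distributions in (ii), split a window of $n$ observations into blocks of length $\lfloor n^{1/2}\rfloor$, separated by gaps of length $\lfloor n^{1/4}\rfloor$. The gaps and the incomplete blocks are negligible in $L_2$. By the Volkonskii–Rozanov inequality, the joint characteristic function of the block sums differs from the product of the marginal ones by at most $Cn^{1/2}\alpha(\lfloor n^{1/4}\rfloor)\to0$. Lyapunov's theorem, the fourth moment bound and (A.1) now give (ii).

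For (iii), let $n=\lfloor T^{1/4}\rfloor$ and $\zeta_i=(S_{i+1}-S_i)^2/(2n)$. We have $\mathbb E(S_{i+1}-S_i)=O(n^2/T)$ and
$$\operatorname{Var}(S_{i+1}-S_i)=2\operatorname{Var}S_i+2\operatorname{Var}S_{i+1}-\operatorname{Var}(S_i+S_{i+1}).$$
So (A.1) gives $\mathbb E\hat\sigma^2\to\sigma^2$ uniformly. Next, $\|\zeta_i\|_2\le C$ and $\|\zeta_i\|_{p/2}\le Cn$. For $|i-i'|\ge3$, Davydov's inequality yields $|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le Cn^2\alpha(n)^{1-4/p}$. Each of the $n$ values of $\hat\sigma^2$ therefore has variance $O(T^{-1/2})$. Chebyshev's inequality and a union bound complete the proof. ∎

**Lemma A.2.** *Let (C1)–(C3) hold and let $0<u_0<1$. Then $\tilde u\to u_0$ in probability. Under (2.1), $\tilde u-u_0=O_p(T^{-1/(3\kappa)})$ and $\hat c\to c$ in probability.*

**Proof.** By (C1), $|\mathbb Ef(X_{\lceil wT\rceil,T})-m(w)|\le C/T$. Together with Lemma A.1(i), this gives $\bar X(\ell)-\theta=O_p(\sqrt{\log T/T})$. Hence
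$$\hat M=M+N_T+\rho_T\quad\text{on }[0,1], \tag{A.2}$$
where $\rho_T(0)=0$ and $\rho_T$ has Lipschitz constant $O_p(\sqrt{\log T/T})$. In particular, $\sup|\hat M-M|=o_p(T^{-1/3})$.

The function $M$ vanishes on $[0,u_0]$ and on no longer initial interval. This gives consistency and $\mathbb P(\tilde u\ge u_0)\to1$. Under (2.1), we have $|M(u_0+CT^{-1/(3\kappa)})|\ge2T^{-1/3}$ for a large constant $C$ and all large $T$. This gives the rate. Since $\tilde u-u_0=o_p(\ell)$, the claim on $\hat c$ follows from (2.1). ∎

### Proof of Theorem 5.1

*Step 1: preparations.* Add $\hat s_T\epsilon_jU_j$ to $Y_{j,T}$, where the $U_j$ are independent uniform variables on $[0,1]$. The assumptions remain valid, with $2\epsilon_j$ in place of $\epsilon_j$ and a larger $C$. Now $E_i-E_k$ has no atoms for $i\ne k$.

For $I\in\mathcal I_i$, let $d(I)$ be the distance of $I$ from the origin and put
$$a_{i,I}=\max\{2^{-i},\ d(I)-i-1\}.$$
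For fixed $i$, the number $1+d(I)$ is at most a constant multiple of $a_{i,I}$. Since $G$ is $q$-thick, there are constants $K_1\le K_2\le\cdots$ with
$$2^{-i}G(I)\ge\exp(-K_ia_{i,I}^q)\qquad\text{for all }I\in\mathcal I_i .$$
By (5.1), we may pass to a subsequence of the estimators and renumber so that
$$\mathbb P(2|E_k|\ge a)\le2^{-k}\exp(-K_ka^q)\qquad\text{for all }a\ge2^{-k}.$$
Define the event $\mathcal E_{i,I}=\{2|E_k|\ge a_{i,I}\text{ for some }k\ge i\}$. Summing over $k\ge i$ gives
$$\mathbb P(\mathcal E_{i,I})\le2^{-i}G(I). \tag{A.3}$$
By the Borel–Cantelli lemma, almost surely
$$|E_k|<2^{-k-1}\quad\text{for all large }k. \tag{A.4}$$

*Step 2: convergence.* Consider the estimator $\hat s_T\,\Gamma\big((Y_{j,T}/\hat s_T)_j\big)$. Its difference from $\Psi_T$, divided by $\hat s_T$, equals $\Gamma((E_{j,T})_j)$.

Condition on $\xi$ and the $\xi_{i,I}$. We claim that $\Gamma$ is almost surely continuous at $E=(E_j)_j$ in the product topology. By (A.4), $E$ is bounded, so the rule never stops. The second coordinate of a state takes only countably many values. A tie in one of the comparisons, or a hit of a dyadic endpoint, would therefore force some $E_i-E_k$ with $i\neq k$ into a fixed countable set. This has probability zero.

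In the absence of ties, the first $n$ steps are the same for all $y$ sufficiently close to $E$. The remaining steps change the value by at most $2^{-n}$, whatever $y$ is. This proves the claim. The continuous mapping theorem now gives
$$\big(Z_T,\Gamma((E_{j,T})_j)\big)\xrightarrow{d}(Z,\Gamma(E)),$$
and the two components of the limit are independent.

*Step 3: the law $Q(G)$ of $\Gamma(E)$ satisfies $Q(G)\le2G$.* By (A.4), only finitely many steps are of type (b), and $E_k\to0$. Thus $\Gamma(E)$ equals $\xi$ if there is no step of type (b). Otherwise it equals the variable $\xi_{i,I}$ selected in the last such step.

Suppose that a step of type (b) from the state $(i,x)$ selects the index $k$ and the interval $I$. Then
$$|E_i-E_{i+1}|>2^{-i},\qquad|E_i-E_k|\ge d(I)-|x|\ge d(I)-i-1 .$$
So $\mathcal E_{i,I}$ occurs. This event is independent of $\xi_{i,I}$. By (A.3), every Borel set $D$ satisfies
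$$Q(G)(D)\le G(D)+\sum_{i\ge1}\sum_{I\in\mathcal I_i}2^{-i}G(I)\,G(D\mid I)=2G(D).$$

*Step 4: the exact law.* Put $G_0=G$ and $G_{n+1}=\{4G_n-Q(G_n)\}/3$. By Step 3, $G_{n+1}$ is a probability measure with $G_{n+1}\ge\frac23G_n$. It is therefore $q$-thick, and Steps 1–3 apply to it. Iterating $G_n=\frac14Q(G_n)+\frac34G_{n+1}$ gives
$$G=\sum_{n\ge0}\tfrac14\big(\tfrac34\big)^nQ(G_n).$$
Draw $n$ with probability $\frac14(\frac34)^n$, independently of everything else, and use the estimator of Step 2 built from $G_n$. The assertion follows by dominated convergence. ∎

### Proof of Theorem 5.2

For rational $\eta>0$, rational $x$ and $n\in\mathbb N$, let
$$F_{\eta,x,n}=\big\{\omega:\ P_{T,\omega}(|V_T(\omega)-x|\le\eta)\ge2/n\ \text{ for all }T\ge n\big\}.$$
These sets are closed by the portmanteau theorem. For fixed $\eta$, their union contains every $\omega$ at which $G_\omega$ exists. The boundary of a closed set is nowhere dense. Hence, at a generic $\omega$, the limit $G_\omega$ exists and, for every rational $\eta>0$, the point $\omega$ lies in the interior $U$ of some $F_{\eta,x,n}$.

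Fix such $\omega,\eta,x,n$. Apply (P) with this $U$ and with $\varepsilon=\min\{\eta,1/(2n)\}$. For $z\in\mathcal Z$ and large $T$, the event
$$\mathcal A_T=\{|V_T(\omega)-x-z|\le2\eta\}$$
has probability at least $1/n$ under $P_{T,\omega_T}$. Any two laws $P',P$ satisfy the entropy inequality
$$P'(\mathcal A)\log\{1/P(\mathcal A)\}\le\mathrm{KL}(P',P)+\log2 .$$
Together with the portmanteau theorem, this yields
$$G_\omega([x+z-2\eta,\ x+z+2\eta])\ge\limsup_TP_{T,\omega}(\mathcal A_T)\ge\exp\big\{-n\big(C(1+|z|^q)+\log2\big)\big\}.$$
The numbers $x$, $n$ and $C$ do not depend on $z$, and $\eta$ is arbitrarily small. Both assertions follow. ∎

### Proof of Theorem 5.3

**Sufficiency.** We verify the assumptions of Theorem 5.1 for the estimators (4.2). We take $\Psi_T=u_0$, $Z_T=0$ and $\hat s_T=(\hat\sigma^2(\tilde u)/(\hat c^2T))^{1/q}$. By the two lemmas, $\hat s_T/h_T\to1$ in probability. Write $h=h_T$ and $\Lambda_T=\ell/h$.

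*Step 1: the local process.* Let $\mathbb W$ be the space of continuous functions $w$ on $\mathbb R$ with $w(0)=0$ and $w(y)=o(|y|^\kappa)$ as $|y|\to\infty$. It is a separable Banach space with the norm $\|w\|=\sup_y|w(y)|/(1+|y|)^\kappa$. Define
$$w_T(y)=\frac{\hat M(u_0+hy)-\hat M(u_0)}{\hat c\,h^\kappa}-y_+^\kappa\qquad(|y|\le2\Lambda_T),$$
and extend $w_T$ by constants.

Note that $|c|h^\kappa=\sigma(u_0)\sqrt{h/T}$, and insert (A.2). By (2.1), the term $M$ contributes $y_+^\kappa(1+o_p(1))$, uniformly in $|y|\le2\Lambda_T$. The term $\rho_T$ contributes $O_p(\sqrt{h\log T})\,|y|$. Hence $w_T=(c/\hat c)W_T+o_p(1)$ in $\mathbb W$, where
$$W_T(y)=\frac{N_T(u_0+hy)-N_T(u_0)}{ch^\kappa}$$
is extended in the same way.

By Lemma A.1(ii), $W_T$ converges weakly to $W$ on compact intervals. Summing the bound of Lemma A.1(i) over dyadic ranges gives
$$\mathbb P\Big(\sup_{|y|\ge R}|W_T(y)|/|y|^\kappa>\varepsilon\Big)\le C\varepsilon^{-4}R^{2-4\kappa}.$$
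Therefore $w_T$ converges weakly to $W$ in $\mathbb W$.

*Step 2: a deterministic bound.* Fix $j$. For $w\in\mathbb W$ and $\Lambda\le\infty$, put
$$B_\Lambda(x;w)=\sup_{|y|\le\Lambda}\Big\{\big(Aj\,\big|(x+y)_+^\kappa-x_+^\kappa-y_+^\kappa+w(x+y)-w(x)\big|\big)^{1/\kappa}-|y|\Big\}\ge0 .$$
Let $H_\Lambda(x;w)=x+2B_\Lambda(x;w)/j$ and $b_0=B_\infty(0;w)$. Then
$$|w(y)|\le(b_0+|y|)^\kappa/(Aj)\ \text{ for all }y,\qquad H_\Lambda(0;w)\le2b_0/j .$$
We claim that
$$H_\Lambda(x;w)\le2b_0/j\ \text{ and }\ b_0+(1+j/2)|x|\le\Lambda\quad\Longrightarrow\quad|x|\le2b_0/j. \tag{A.5}$$

To see this, let $x\ne0$ and put $y=b_0+(1+j/2)|x|$. The first hypothesis gives $B_\Lambda(x;w)\le y$. Since $|x|\le y$ and $\kappa\ge2$, we have
$$\big|(x+y)^\kappa-x_+^\kappa-y^\kappa\big|\ge|x|\,y^{\kappa-1}.$$
For $x>0$ this follows from $(x+y)^\kappa\ge y^\kappa+\kappa xy^{\kappa-1}$. For $x<0$ it follows from $(x+y)^\kappa\le(x+y)y^{\kappa-1}$.

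Now use the lag $y$ in the definition of $B_\Lambda(x;w)$, together with the bound on $w$. This gives
$$|x|\,y^{\kappa-1}\le\frac{(B_\Lambda(x;w)+y)^\kappa+(b_0+|x+y|)^\kappa+(b_0+|x|)^\kappa}{Aj}\le\frac{3(2y)^\kappa}{Aj}=\frac{y^\kappa}{2j}. \tag{A.6}$$
Thus $|x|\le y/(2j)\le b_0/(2j)+3|x|/4$, which proves (A.5). Since $H_\infty(x;w)\ge x$, the functional $\Phi_j(w)=\inf_xH_\infty(x;w)$ satisfies
$$|\Phi_j(w)|\le2b_0/j. \tag{A.7}$$

*Step 3: convergence.* Let $w_n\to w$ in $\mathbb W$ and $\Lambda_n\to\infty$. The expression between the absolute value signs in $B$ is $o(|y|^\kappa)$ as $|y|\to\infty$, uniformly in $n$ and in bounded $x$. The supremum may therefore be restricted to a fixed compact set. It follows that $B_{\Lambda_n}(\cdot\,;w_n)\to B_\infty(\cdot\,;w)$ locally uniformly, and that $b_0$ is continuous in $w$.

By Lemma A.2, the following holds with probability tending to one. The variable $(Y_j-u_0)/h$ is the infimum of $H_{\Lambda_T}(x;w_T)$ over an interval that contains $\{|x|\le\ell\Lambda_T/2\}$ and is contained in $\{|x|\le2\ell\Lambda_T\}$.

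We have $\ell\to0$ and $\ell\Lambda_T\to\infty$, and $b_0(w_T)$ is tight. So (A.5) confines the infimum to $|x|\le2b_0(w_T)/j$ with probability tending to one. The extended continuous mapping theorem gives
$$(Y_j-u_0)/h\xrightarrow{d}E_j:=\Phi_j(W),$$
jointly in $j$. The law of $(E_j)$ depends only on $\kappa$.

*Step 4: tails.* By Brownian scaling and Fernique's theorem,
$$\mathbb P(b_0(W)>b)=\mathbb P\big(\|W\|>b^{\kappa-1/2}/(Aj)\big)\le C\exp\{-b^q/(Cj^2)\}.$$
With (A.7), this gives $\mathbb P(|E_j|>x)\le C\exp(-j^{q-2}x^q/C)$, where $C$ does not depend on $j$. Since $q\ge3$, condition (5.1) holds.

**Necessity.** It suffices to prove the second assertion of the theorem. We apply Theorem 5.2 on $\Omega_1$ with $V_T(v,g)=T^{1/q}(\hat u_T-v)$. The continuity assumption holds because $P_{T,\omega}$ is continuous in total variation.

To check (P), fix $(v,g)$ and $z\ne0$, and let $d=zT^{-1/q}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For a large constant $R$, put
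$$\tau(u)=u-d\,\chi\Big(\frac{u-v}{R|d|}\Big).$$
Extend $\mu$ and $g$ by constants. The trend $\mu\circ\tau$ corresponds to $\omega_T=(v+d,g_T)$, where
$$g_T(u)=g(\tau(u))\,\tau'(u)\Big(\frac{\tau(u)-v}{u-v-d}\Big)^{\kappa-2}.$$
The last ratio is taken to be $1$ for $u\le v+R|d|/2$.

Both this ratio and $\tau'$ are $1+O(1/R)$ uniformly, and $g\circ\tau\to g$ uniformly. Given a neighbourhood $U$, we can thus choose $R$, independently of $z$, so that $\omega_T\in U$ for large $T$.

The two trends agree outside $[v-|d|,\ v+R|d|]$, and on this interval both are bounded by $C(R|d|)^{\kappa-1}$. Hence
$$\mathrm{KL}(P_{T,\omega_T},P_{T,\omega})\le C(TR|d|+1)(R|d|)^{2\kappa-2}\to CR^q|z|^q .$$
Finally, $V_T(\omega)-V_T(\omega_T)=z$. So (P) holds. The assertion follows because thickness is invariant under changes of scale. ∎

### Proof of Theorem 5.4

**Sufficiency.** Apply Theorem 5.1 to the estimators (4.1), with
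$$\Psi_T=\bar X(u_0),\qquad Z_T=(\bar X(u_0)-\theta)/s_T,\qquad\hat s_T=\hat\sigma(\tilde u)/\sqrt{T\tilde u}.$$
Let $p_j=j/(j+1)$. By Lemma A.2, $p_j\tilde u<u_0$ with probability tending to one. For $v\le u_0$ we have $\bar X(v)-\theta=N_T(v)/v+O(1/T)$. The two lemmas thus give $\hat s_T/s_T\to1$ in probability, and joint convergence to
$$Z=W(1),\qquad E_j=W(p_j)/p_j-W(1).$$
These variables are jointly Gaussian, with $E_j\sim N(0,1/j)$ and $\operatorname{Cov}(E_j,Z)=0$. Hence Theorem 5.1 applies with $q=2$ and yields the limit $N(0,1)*G$.

**Necessity.** Again it suffices to prove the second assertion. The condition that $\mu$ is constant on $[0,v]$ is closed. For each $n$, the condition that $\mu$ is not constant on $[0,v+(1-v)/n]$ is open. So $\Omega_2$ is a $G_\delta$ subset of a Polish space, and hence Polish.

*Step 1: the estimator is regular at generic points.* Let $L_{T,\omega}$ be the law of $R_T=\sqrt{Tv}\,(\hat\theta_T-\mu(0))$ under $\omega=(v,\mu)$. It is weakly continuous in $\omega$. Let $\pi$ metrize weak convergence. For each $k$, the closed sets
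$$\{\omega:\ \pi(L_{T,\omega},L_{T',\omega})\le1/k\ \text{ for all }T,T'\ge n\},\qquad n\in\mathbb N,$$
cover $\Omega_2$. A generic $\omega$ lies in the interior of one of them for every $k$. For such $\omega$ and any $\omega_T\to\omega$, comparison with $L_{n,\omega_T}$ and $L_{n,\omega}$ gives $\limsup_T\pi(L_{T,\omega_T},L_\omega)\le2/k$. Thus
$$L_{T,\omega_T}\to L_\omega\quad\text{whenever }\omega_T\to\omega. \tag{A.8}$$

*Step 2: the convolution structure.* We follow the classical argument by characteristic functions. Fix $\omega$ satisfying (A.8), and let $\varphi$ be the characteristic function of $L_\omega$. Put $Z_T=\sqrt{Tv}\,(\bar X(v)-\mu(0))$.

Let $\gamma$ be smooth and equal to one on a neighbourhood of $[0,v]$. For $t\in\mathbb R$, the points $\omega_T=(v,\ \mu+t(Tv)^{-1/2}\gamma)$ lie in $\Omega_2$ and converge to $\omega$. By (A.8),
$$\mathbb E_\omega\Big[e^{ia(R_T-t)}\frac{dP_{T,\omega_T}}{dP_{T,\omega}}\Big]\to\varphi(a).$$
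The log-likelihood ratio and $tZ_T-t^2/2$ are jointly Gaussian. Their limiting $L_2$ distance tends to zero as $\gamma\to1_{[0,v]}$ in $L_2[0,1]$. The same then holds for the $L_1$ distance of their exponentials. By uniform integrability, every subsequential limit $(R,Z)$ of $(R_T,Z_T)$ therefore satisfies
$$\mathbb E\,e^{iaR+tZ}=e^{iat+t^2/2}\varphi(a).$$

Both sides are entire in $t$. Putting $t=-ia$ shows that $R-Z$ has characteristic function $e^{a^2/2}\varphi(a)$, whatever the subsequence. Hence $R_T-Z_T$ converges to a law $G_\omega$ with $L_\omega=N(0,1)*G_\omega$.

*Step 3: thickness of the factor.* Put
$$V_T(\omega)=\sqrt T(\hat\theta_T-\bar X(v))=(R_T-Z_T)/\sqrt v .$$
Its law is weakly continuous in $\omega$, and by Step 2 it converges for generic $\omega$. It remains to check (P) with $q=2$.

For small $\rho>0$, let $\gamma$ be smooth, positive on $(v-\rho,v)$ and zero elsewhere, with $\int\gamma=1$. For $z\ne0$, put
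$$\omega_T=\big(v-\rho,\ \mu-vzT^{-1/2}\gamma\big)\in\Omega_2 .$$
The divergence tends to $v^2z^2\int\gamma^2/2$. Under $\omega_T$, the difference
$$V_T(\omega)-V_T(\omega_T)=\sqrt T\{\bar X(v-\rho)-\bar X(v)\}$$
is normal. Its mean tends to $z$ and its variance tends to $1/(v-\rho)-1/v$. Given $U$ and $\varepsilon$, a sufficiently small $\rho$, chosen independently of $z$, meets all requirements of (P). By Theorem 5.2, $G_\omega$ is $2$-thick for generic $\omega$. ∎

### Proof of Corollary 5.5

Part (i) follows from Theorem 5.4, since $N(0,1)*G=N(0,1)$ forces $G=\delta_0$.

For (ii), define $\Omega_2$ with $C^1$ in place of $C^\infty$, and let $V_T$ be as in Step 3 above. The verification of (P) is unchanged. Suppose that $\sqrt T(\hat\theta_T-\theta)$ is tight for every $\omega$. Then so is $V_T(\omega)$, and the closed sets
$$\{\omega:\ P_{T,\omega}(|V_T(\omega)|\le n)\ge1/2\ \text{ for all }T\ge n\},\qquad n\in\mathbb N,$$
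cover $\Omega_2$. By Baire's theorem, one of them has a non-empty interior $U$.

Changes of order $3$ are dense in $\Omega_2$. Indeed, $\mu((\cdot-\rho)_+)+\rho(\cdot-v)_+^2$ has such a change at $v$ and tends to $\mu$ in $C^1$ as $\rho\searrow0$. So $U$ contains a point $\omega$ at which $V_T(\omega)\to0$ in probability.

Apply (P) at this point with $z=n+2$ and $\varepsilon=1/4$. It gives $\liminf_TP_{T,\omega_T}(V_T(\omega)\ge1)\ge1/4$, with bounded divergence. By the entropy inequality, $\liminf_TP_{T,\omega}(V_T(\omega)\ge1)>0$. This is a contradiction. ∎

### Proof of Theorem 5.6

**Sufficiency.** Let $\psi=m(u^*)$, $h=(\sigma^2(u^*)/T)^{1/3}$ and $A=24$. Put
$$\hat\Delta(r)=\int_{u^*-r}^{u^*+r}f(X_{\lceil wT\rceil,T})\,dw,\qquad\tilde\psi=\tfrac12T^{1/3}\hat\Delta(T^{-1/3}).$$
Then $\tilde\psi=\psi+O_p(T^{-1/3})$. Define $Y_j$ by (4.2), with $\tilde\psi$ in place of $\tilde u$ and with
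$$\hat B_j(v)=\sup_{0\le r\le\ell}\big\{(Aj|\hat\Delta(r)-2vr|)^{1/2}-r\big\}.$$

We follow the proof of Theorem 5.3 with $\kappa=2$, working on $y\ge0$. Differentiability gives $\int_{u^*-r}^{u^*+r}m=2\psi r+o(r^2)$. As in Step 1, the process $w_T(y)=\{\hat\Delta(hy)-2\psi hy\}/h^2$ therefore converges weakly to $W(y)-W(-y)$ in the weighted norm.

The rescaled criterion is
$$B_\Lambda(x;w)=\sup_{0\le y\le\Lambda}\{(Aj|w(y)-2xy|)^{1/2}-y\}.$$
With $y$ chosen as in Step 2, we get $2|x|y\le2(2y)^2/(Aj)$. This implies $|x|y\le y^2/(2j)$, which is the conclusion of (A.6). Hence (A.5) and (A.7) hold, and Steps 3 and 4 apply with $q=3$. Theorem 5.1, with $\hat s_T=(\hat\sigma^2(u^*)/T)^{1/3}$, completes this part.

**Necessity.** Let $V_T(\mu)=T^{1/3}(\hat\psi_T-\mu(u^*))$ and $d=zT^{-1/3}$. Let $\chi$ be smooth with support in $[-1,1]$ and $\chi(0)=1$. Put
$$\mu_T=\mu+d\,\chi\big((\cdot-u^*)/(R|d|)\big).$$
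The $C^1$ distance between $\mu_T$ and $\mu$ is at most $C(|d|+1/R)$. The divergence is at most $CR|z|^3+o(1)$, and $V_T(\mu)-V_T(\mu_T)=z$. So (P) holds on $\Omega_3$ with $q=3$, and Theorem 5.2 applies. ∎

### Proof of Theorem 6.1

We may assume that $2<r<q$. Let $\hat s$ be consistent for $s$. Add to the given estimator an independent normal variable times $\hat sT^{-1/q}$, with a suitable mean. Its limit distribution function $F$ then has a continuous positive density, and $F(0)=1/2$.

Let $m_j=2\lceil2^{jr}\rceil+1$, and choose $j_0$ with $\sum_{j\ge j_0}m_j2^{-jq}\le1$. For $j_0\le j\le J_T=\lfloor\log\log T\rfloor$, take $m_j$ batches of $\lfloor T2^{-jq}\rfloor$ observations, with all batches disjoint. Apply the estimator to each batch, with independent randomization. Let $\check\psi_j$ be the median of the $m_j$ results. The variables
$$Z_{j,T}=T^{1/q}(\check\psi_j-\psi)/s$$
converge jointly to independent atomless variables $Z_j$, whose laws do not depend on the distribution of the data.

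Fix $\delta\in(0,1]$. The smallest batch size tends to infinity, and $|F(\pm\delta)-1/2|\ge\delta/C$. For large $T$, Hoeffding's inequality thus gives
$$\mathbb P(|Z_{j,T}|>\delta2^j)\le2\exp(-\delta^22^{jr}/C),\qquad j_0\le j\le J_T, \tag{A.9}$$
where $C$ does not depend on $\delta$. The same bound holds for the $Z_j$.

We select an index in the manner of Lepski (1990). Let $\hat J$ be the smallest $j\ge j_0$ such that
$$|\check\psi_i-\check\psi_{i+1}|\le4\delta2^i\hat sT^{-1/q}\qquad\text{for all }j\le i<J_T .$$
Let $J$ be the corresponding index for the infinite sequence $(Z_j)$. By (A.9), all comparisons beyond a large fixed index succeed with probability close to one, uniformly in large $T$. Hence $Z_{\hat J,T}\xrightarrow{d}Z_J$, jointly for any finite set of values of $\delta$.

If $|Z_i|\le\delta2^i$ for all $i\ge j$, then $J\le j$ and $|Z_J|\le5\delta2^j$. Summing (A.9) over $i\ge j$, and bounding probabilities by one when the exponent is small, we obtain
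$$\mathbb P(|Z_J|>x)\le C\exp(-\delta^{2-r}x^r/C)\qquad\text{for all }x>0 .$$
Since $r>2$, the estimators $\check\psi_{\hat J}$ for $\delta=1,\frac12,\frac13,\dots$ satisfy the assumptions of Theorem 5.1 with exponent $r$. ∎

### Proof of Corollary 6.2

The admissible pairs $\omega=(\lambda,g)$ form a $G_\delta$ subset of $(0,1)\times C[0,1]$, and hence a Polish space. Put $V_T(\omega)=\sqrt T(\hat\theta_T-\hat\theta(\lambda))$. Its law is weakly continuous in $\omega$, because $P_{T,\omega}$ is continuous in total variation and $\hat\theta(\cdot)$ is almost surely continuous at each fixed $\lambda$.

For $a>0$ and small $\rho>0$, let $g_T$ be the density proportional to $g+aT^{-1/2}(\lambda+\rho-\cdot)_+$. The pair $\omega_T=(\lambda+\rho,g_T)$ is admissible. Since $g\ge\theta>0$, the divergence is at most
$$T\int(g_T-g)^2/g\le Ca^2 .$$
Under $\omega_T$, the difference
$$V_T(\omega)-V_T(\omega_T)=\sqrt T\{\hat\theta(\lambda+\rho)-\hat\theta(\lambda)\}$$
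has mean tending to $-a\rho^2/\{2(1-\lambda)\}$. Its limiting variance is $O(\rho)$ and does not depend on $a$. By Chebyshev's inequality, (P) holds with $q=2$ and $\mathcal Z=(-\infty,0)$. Theorem 5.2 shows that $V_T(\omega)$ cannot tend to zero in probability for every $\omega$. ∎

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47, 720–757.

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Bengs, V. and Holzmann, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Stat.* 13, 1523–1579.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

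Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25, 2607–2625.

Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*, 177–197. Cambridge University Press.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156, 889–919.

Doukhan, P. (1994). *Mixing: Properties and Examples.* Springer.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* 34, 350–372.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14, 323–330.

Hušková, M. (1999). Gradual changes versus abrupt changes. *J. Statist. Plann. Inference* 76, 109–125.

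Hušková, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. *Electron. J. Stat.* 7, 2477–2515.

Mercurio, D. and Spokoiny, V. (2004). Statistical inference for time-inhomogeneous volatility models. *Ann. Statist.* 32, 577–602.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Stat.* 41, 1167–1194.

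Nie, L. and Nicolae, D. (2021). A nonparametric method for gradual change problems with statistical guarantees. *Advances in Neural Information Processing Systems* 34.

Pfanzagl, J. (1999). On rates and limit distributions. *Ann. Inst. Statist. Math.* 51, 755–778.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24, 2297–2318.

Raimondo, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* 26, 1379–1397.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. *Ann. Statist.* 37, 1405–1436.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. *Ann. Statist.* 43, 713–740. Preprint arXiv:1403.3808.
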